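\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}[1]{\mathbb{E}[#1]}
\newcommand{\prob}[1]{\mathbb{P}[#1]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setG}{\mathcal{G}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setW}{\mathcal{W}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\cregion}{\mathcal{C}_{\text{BDBC}}}

\begin{document}

\title{A Short Volume Proof of the Capacity Region of Gaussian MIMO Bidirectional Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

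\begin{abstract}
A relay node broadcasts to two nodes, each of which already knows the message intended for the other. For fixed and known MIMO channel matrices, white Gaussian noise, and an average power constraint on each codeword, the capacity region was determined by Wyrembelski, Oechtering, Bjelakovi\'c, Schnurr, and Boche. We give a short, self-contained proof of their theorem. Achievability and weak converse both follow from one elementary bound on the probability that the noise falls into a set of given volume. No entropy, mutual information, or information density is used. The code is a single greedily chosen list of codewords, indexed by the sum of the two messages, and its maximal probability of error vanishes.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two wireless nodes without a useful direct link can exchange messages through a half-duplex relay node. Under a decode-and-forward protocol the relay learns both messages in a multiple access phase and then serves both nodes with one transmission. This second phase is called the bidirectional broadcast channel. It differs from an ordinary broadcast channel because each receiver can use its own message as side information.

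For finite alphabets the capacity region is given in \cite{OSBB08}. Closely related results appear in \cite{Tun06,Xie07,KS07}, where \cite{KS07} also covers cost constraints and additive white Gaussian noise channels. The Gaussian MIMO case is the main theorem of Wyrembelski \emph{et al.}~\cite{WOBSB08}. Their proof takes the standard route. A random codeword is drawn for every message pair and decoded by a typicality test. The converse combines Fano's inequality with the entropy maximization theorem and the concavity of $\log\det$.

In this work, we prove the same theorem by comparing volumes. At each receiver the noise fills a ball, the output fills an ellipsoid, and the $\log\det$ in the theorem is the exponent of their volume ratio. A single lemma turns this ratio into both a code and a converse. Apart from basic properties of Gaussian vectors and Lebesgue measure, we need only Markov's inequality and the weak law of large numbers for the noise energy.

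The ideas we combine have known sources. The geometric view of Gaussian channels is Shannon's \cite{Sha49}, and the ellipsoid picture for one MIMO link is described in \cite[Ch.~8]{TV05}. Choosing codewords one at a time is Feinstein's method \cite{Fei54}; see \cite[Ch.~8]{Ash65} for its use with input constraints. Our lemma is a change-of-measure bound of the kind used in \cite{VH94,PPV10}, with volume as the reference measure. Indexing the relay's codeword by a sum of the messages, so that each node searches only part of the codebook, is a network coding idea found for instance in \cite{NCL10}. Our contribution is the resulting proof. In particular, a greedy choice with two sliding windows serves both receivers at once, and the same estimate gives the converse.\footnote{\emph{Notation}: Logarithms are to base $2$. We write $\R_+$ for $[0,\infty)$, $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Frobenius norm, and $\vec{Q}\succeq0$ if $\vec{Q}$ is Hermitian positive semidefinite. Matrices and translations act on sets pointwise. All sets and decoders are Borel measurable.}

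\section{Preliminaries}
\label{sec:preliminaries}

We use the model of \cite{WOBSB08}. The relay has $N_R$ antennas and node $k$ has $N_k$ antennas. A block of $n$ channel uses is written as a matrix with $n$ columns.

\begin{definition}
The \emph{Gaussian MIMO bidirectional broadcast channel} with power $P>0$ has the input set $\setX^n:=\{\vec{x}\in\C^{N_R\times n}:\|\vec{x}\|^2\leq nP\}$ and the outputs
\begin{equation*}
  \vec{Y}_k=\vec{H}_k\vec{x}+\vec{Z}_k,\quad k=1,2.
\end{equation*}
The matrices $\vec{H}_k\in\C^{N_k\times N_R}$ are fixed and known to all nodes. The noise $\vec{Z}_k\in\C^{N_k\times n}$ is independent of the input and has independent $\mathcal{CN}(0,\sigma^2)$ entries, $\sigma^2>0$.
\end{definition}

The messages $W_1$ and $W_2$ are independent, and $W_k$ is uniform on $\setW_k:=\{1,\dots,M_k\}$. Node $k$ knows $W_k$, and the relay knows both. Let $\setV:=\setW_1\times\setW_2$.

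\begin{definition}
An \emph{$(M_1,M_2,n)$-code} is an encoder $f:\setV\to\setX^n$ together with two decoders
\begin{align*}
  g_1&:\C^{N_1\times n}\times\setW_1\to\setW_2\cup\{0\},\\
  g_2&:\C^{N_2\times n}\times\setW_2\to\setW_1\cup\{0\},
\end{align*}
where $0$ stands for an erasure.
\end{definition}

For $v=[w_1,w_2]\in\setV$, let $\lambda_k(v)$ be the probability that node $k$ fails to output the other node's message when $f(v)$ is sent. The average probability of error is $\mu_k^{(n)}:=\frac{1}{|\setV|}\sum_{v}\lambda_k(v)$, and the maximal one is $\max_v\lambda_k(v)$.

\begin{definition}
\label{def:achievable}
A pair $[R_1,R_2]\in\R_+^2$ is \emph{achievable} if for every $\delta>0$ there are $(M_1,M_2,n)$-codes, one for each sufficiently large $n$, with
\begin{equation}
  M_2\geq2^{n(R_1-\delta)},\qquad M_1\geq2^{n(R_2-\delta)},
  \label{eq:rates}
\end{equation}
and $\mu_1^{(n)},\mu_2^{(n)}\to0$ as $n\to\infty$. The achievable pairs form the \emph{capacity region} $\cregion$.
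\end{definition}

\section{Capacity Region}
\label{sec:region}

We now state the theorem of \cite{WOBSB08} and prove it.

\begin{theorem}
\label{thm:main}
Let $\setG:=\{\vec{Q}\in\C^{N_R\times N_R}:\vec{Q}\succeq0,\ \tr\vec{Q}\leq P\}$ and
\begin{equation*}
  C_k(\vec{Q}):=\log\det\big(\vec{I}_{N_k}+\tfrac{1}{\sigma^2}\vec{H}_k\vec{Q}\vec{H}_k^H\big),\quad k=1,2.
\end{equation*}
The Gaussian MIMO bidirectional broadcast channel has the capacity region
\begin{equation*}
  \cregion=\bigcup_{\vec{Q}\in\setG}\big\{[R_1,R_2]\in\R_+^2:R_k\leq C_k(\vec{Q}),\ k=1,2\big\}.
\end{equation*}
The region is the same if the maximal probabilities of error are required to vanish.
\end{theorem}

After dividing the outputs and the channel matrices by $\sigma$, we may assume $\sigma=1$. Both parts of the proof use a constant $\gamma>0$, to be chosen there. Put $t_k:=2^{\gamma/(2N_k)}>1$ and define the \emph{noise ball}
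\begin{equation*}
  \setB_k:=\{\vec{z}\in\C^{N_k\times n}:\|\vec{z}\|^2\leq t_k\,nN_k\}.
\end{equation*}
We measure volume in units of this ball. That is, $\vol$ denotes Lebesgue measure on $\C^{N_k\times n}$, scaled so that $\vol(\setB_k)=1$.

For $\vec{Q}\in\setG$ let $\vec{S}_k:=(\vec{I}_{N_k}+\vec{H}_k\vec{Q}\vec{H}_k^H)^{1/2}$. This matrix is positive definite whatever the ranks of $\vec{H}_k$ and $\vec{Q}$. It acts on each of the $n$ complex columns with real Jacobian $(\det\vec{S}_k)^2=2^{C_k(\vec{Q})}$, so that
\begin{equation}
  \vol(\vec{S}_k\setA)=2^{nC_k(\vec{Q})}\vol(\setA),\quad\setA\subseteq\C^{N_k\times n}.
  \label{eq:jacobian}
\end{equation}

\begin{lemma}
\label{lem:volume}
There is a sequence $\epsilon_n\to0$, depending only on $\gamma$, $N_1$, and $N_2$, such that for $k=1,2$ we have $\prob{\vec{Z}_k\notin\setB_k}\leq\epsilon_n$ and, for every set $\setA\subseteq\C^{N_k\times n}$,
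\begin{equation}
  \prob{\vec{Z}_k\in\setA}\leq\epsilon_n+2^{n\gamma}\vol(\setA).
  \label{eq:volume}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The smaller ball $\setB_k':=t_k^{-1}\setB_k$ has squared radius $nN_k/t_k$ and volume $t_k^{-2nN_k}=2^{-n\gamma}$. By the weak law of large numbers, $\|\vec{Z}_k\|^2/(nN_k)\to1$ in probability. Hence
\begin{equation*}
  \epsilon_n:=\max_{k=1,2}\prob{\vec{Z}_k\notin\setB_k\setminus\setB_k'}\to0,
\end{equation*}
and the first claim holds. The density $p$ of $\vec{Z}_k$ with respect to $\vol$ decreases with the norm. So for $\vec{z}\notin\setB_k'$ we have $p(\vec{z})\vol(\setB_k')\leq\prob{\vec{Z}_k\in\setB_k'}\leq1$, i.e., $p(\vec{z})\leq2^{n\gamma}$. Thus $\setA\setminus\setB_k'$ has probability at most $2^{n\gamma}\vol(\setA)$, while $\setB_k'$ has probability at most $\epsilon_n$.
\end{IEEEproof}

\subsection{Proof of Achievability}
\label{sec:achievability}

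Let $\vec{Q}\in\setG$ and $0\leq R_k\leq C_k(\vec{Q})$, $k=1,2$. Given $\delta>0$, take $\gamma:=\delta/3$. Since $C_k$ is continuous, after multiplying $\vec{Q}$ by a factor slightly below $1$ we have $\tr\vec{Q}<P$ and $C_k(\vec{Q})\geq R_k-\gamma$. Node $k$ will distinguish
\begin{equation*}
  L_k:=\big\lceil2^{n(C_k(\vec{Q})-2\gamma)}\big\rceil
\end{equation*}
messages. That is, $M_2:=L_1$ and $M_1:=L_2$, so (\ref{eq:rates}) holds.

\subsubsection{Encoding and decoding}

We will choose a list of codewords $\vec{x}(1),\vec{x}(2),\ldots\in\setX^n$. The relay adds the messages as integers and sends
\begin{equation*}
  f(w_1,w_2):=\vec{x}(w_1+w_2).
\end{equation*}
Node $k$ outputs the smallest $m\in\{1,\dots,L_k\}$ for which $\vec{Y}_k\in\vec{H}_k\vec{x}(w_k+m)+\setB_k$, and $0$ if there is none.

Let $j=w_1+w_2$. If $\vec{Z}_k\in\setB_k$, the correct $m$ passes this test. An error then requires a smaller $m$ to pass as well, which puts $\vec{Y}_k$ in
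\begin{equation*}
  \setA_k(j):=\bigcup_{i\geq1:\;j-L_k<i<j}\big(\vec{H}_k\vec{x}(i)+\setB_k\big).
\end{equation*}
Therefore $\lambda_1(v),\lambda_2(v)\leq\epsilon_n+e_j(\vec{x}(j))$, where
\begin{equation*}
  e_j(\vec{x}):=\sum_{k=1}^2\prob{\vec{H}_k\vec{x}+\vec{Z}_k\in\setA_k(j)}.
\end{equation*}

\subsubsection{Choice of the codewords}

Let $j\geq1$ and suppose that $\vec{x}(i)$ has been chosen for all $i<j$. This fixes the function $e_j$ and the sets $\setA_k(j)$, which satisfy
\begin{equation}
  \vol(\setA_k(j))\leq L_k-1\leq2^{n(C_k(\vec{Q})-2\gamma)}.
  \label{eq:occupied}
\end{equation}
Let $\vec{X}$ be independent of the noise and have $n$ independent $\mathcal{CN}(\vec{0},\vec{Q})$ columns. Then $\vec{H}_k\vec{X}+\vec{Z}_k$ has the same distribution as $\vec{S}_k\vec{Z}_k$. From (\ref{eq:jacobian}), (\ref{eq:volume}), and (\ref{eq:occupied}) we get
\begin{equation*}
  \E{e_j(\vec{X})}=\sum_{k=1}^2\prob{\vec{Z}_k\in\vec{S}_k^{-1}\setA_k(j)}\leq2(\epsilon_n+2^{-n\gamma}).
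\end{equation*}
Since $\E{\|\vec{X}\|^2}=n\tr\vec{Q}$, Markov's inequality gives $\prob{\vec{X}\in\setX^n}\geq\beta:=1-\tr\vec{Q}/P>0$. Conditioning on this event multiplies the mean of $e_j(\vec{X})\geq0$ by at most $1/\beta$. So we can choose $\vec{x}(j)\in\setX^n$ with $e_j(\vec{x}(j))\leq\frac{2}{\beta}(\epsilon_n+2^{-n\gamma})$.

This bound does not depend on $j$. The resulting code therefore satisfies
\begin{equation*}
  \max_{v\in\setV}\lambda_k(v)\leq\epsilon_n+\tfrac{2}{\beta}(\epsilon_n+2^{-n\gamma})\to0,\quad k=1,2,
\end{equation*}
which proves achievability under both error criteria. \hfill$\blacksquare$

\subsection{Proof of Weak Converse}
\label{sec:converse}

It suffices to treat the average probability of error. Let $[R_1,R_2]$ be achievable, let $\delta>0$, and take $\gamma:=\delta$. For the code of length $n$ provided by Definition~\ref{def:achievable}, put
\begin{equation*}
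  \vec{X}:=f(W_1,W_2),\qquad\vec{Q}_n:=\tfrac{1}{n}\E{\vec{X}\vec{X}^H}.
\end{equation*}
The power constraint gives $\vec{Q}_n\in\setG$. Form $\vec{S}_k$ with $\vec{Q}=\vec{Q}_n$. The noise has mean zero and is independent of $\vec{X}$, so $\E{\vec{Y}_k\vec{Y}_k^H}=n\vec{S}_k^2$ and hence $\E{\|\vec{S}_k^{-1}\vec{Y}_k\|^2}=nN_k$. By Markov's inequality and (\ref{eq:jacobian}), the ellipsoid $\setE_k:=\vec{S}_k\setB_k$ satisfies
\begin{equation*}
  \prob{\vec{Y}_k\in\setE_k}\geq1-t_k^{-1},\qquad\vol(\setE_k)=2^{nC_k(\vec{Q}_n)}.
\end{equation*}

Consider node 1 and let $\setD(v):=\{\vec{y}\in\setE_1:g_1(\vec{y},w_1)=w_2\}$. For each fixed $w_1$ these are $M_2$ disjoint subsets of $\setE_1$. Their volume, averaged over $v\in\setV$, is thus at most $\vol(\setE_1)/M_2$. We now bound the probability that $\vec{Y}_1$ lies in $\setE_1$ and is decoded correctly. By (\ref{eq:volume}) and the translation invariance of volume,
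\begin{align*}
  1-t_1^{-1}-\mu_1^{(n)}
   &\leq\frac{1}{|\setV|}\sum_{v\in\setV}\prob{\vec{Z}_1\in\setD(v)-\vec{H}_1f(v)}\\
   &\leq\epsilon_n+2^{n\gamma}\,2^{nC_1(\vec{Q}_n)}/M_2.
\end{align*}
The same argument applies to node 2, with the same matrix $\vec{Q}_n$. Inserting (\ref{eq:rates}), we obtain
\begin{equation*}
  1-t_k^{-1}-\mu_k^{(n)}-\epsilon_n\leq2^{n(C_k(\vec{Q}_n)-R_k+2\delta)},\quad k=1,2.
\end{equation*}
The left side tends to $1-t_k^{-1}>0$, so it eventually exceeds $2^{-n\delta}$. For large $n$ we therefore have $C_k(\vec{Q}_n)-R_k\geq-3\delta$ for both $k$.

The continuous function $\vec{Q}\mapsto\min_k(C_k(\vec{Q})-R_k)$ attains its maximum on the compact set $\setG$. We have shown that this maximum is at least $-3\delta$ for every $\delta>0$. Hence a maximizer $\vec{Q}$ satisfies $R_k\leq C_k(\vec{Q})$ for $k=1,2$. \hfill$\blacksquare$

\section{Discussion}
\label{sec:discussion}

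Section~\ref{sec:region} uses no result from the references, not even the single-user coding theorem. We compare it with the earlier arguments known to us.

The achievability proof in \cite{WOBSB08} averages three kinds of error over a random array of $M_1M_2$ codewords. It needs a lemma on the moments of the information density, whose proof is omitted there, a modification of the codebook to meet the power constraint, and the formula for Gaussian mutual information. In the proof above only one codeword is random at a time, and it is selected inside $\setX^n$. The determinant enters as the Jacobian (\ref{eq:jacobian}). The bound on the maximal error comes at no cost, whereas \cite{OSBB08} adds an expurgation step for this purpose. One-shot techniques \cite{YAG13,LA21,LL24} also shorten random coding arguments. Their achievability bounds are stated in terms of information densities, however, so the Gaussian evaluation, the power constraint, and the converse would still have to be supplied.

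The converse in \cite{WOBSB08} passes through Fano's inequality, the chain rule, data processing, a reduction to single letters, the entropy maximization theorem, and the concavity of $\log\det$. The concavity step can be absorbed into a time-sharing variable, but the other steps remain. Here all of them are replaced by Markov's inequality and a second use of Lemma~\ref{lem:volume}. The output of an arbitrary code need not concentrate on the ellipsoid, and the proof does not ask it to. A probability bounded away from zero is enough, because a constant factor does not affect the rate. The earlier methods do have a wider scope: they apply to general memoryless channels, while our proof uses the additive Gaussian structure.

Finally, our code has at most $M_1+M_2-1$ distinct codewords and depends on the messages only through their sum. This is consistent with the suboptimality of the XOR approach reported in \cite{WOBSB08}. In that approach both nodes decode the whole combined message, so the weaker link limits both rates. Here node $k$ uses its own message first and searches a window of only $L_k$ consecutive codewords, whose length is matched to its own link.

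\section{Conclusion}
\label{sec:conclusion}

We derived the capacity region of the Gaussian MIMO bidirectional broadcast channel from one volume bound. If the noise balls of a window occupy a sufficiently small part of the output ellipsoid at both nodes, the list can always be extended by another codeword. If a node has too many messages, its decoding sets inside the ellipsoid are on average too small to capture the noise. Both thresholds are at $2^{nC_k(\vec{Q})}$ messages, to first order in the exponent.

\end{document}
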